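\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\C}{\mathscr{C}}

\begin{document}

\title{Block-by-Block Error Bounds for Lagged Cross-Covariance Operators of $L^4$-$m$-approximable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K\"uhnert (2024) stated an explicit bound on the mean squared error of empirical lagged cross-covariance operators in Cartesian product Hilbert spaces. We prove it by treating the blocks of the operator one at a time. A coupling argument of a few lines gives an error of order $mn/N'$ uniformly in the lag, where $m,n$ are the Cartesian powers and $N'$ is the number of summands. This improves the original rate and cannot be improved in general. The original constant involves only a tail of the series of approximation errors, and we show by an example that the step leading to this tail is invalid. An elementary truncation argument nevertheless proves the theorem with exactly the stated constant, and without fourth-order joint stationarity.
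\end{abstract}

\section{Introduction}

Serial dependence in functional time series is commonly described by lagged covariance and cross-covariance operators, see \cite{Bosq2000}. When autoregressive or invertible models are fitted, these operators have to be estimated for vectors of consecutive observations whose length may grow with the sample size, see \cite{AueKlepsch2017} and \cite{KRA2024}. One therefore needs error bounds that are explicit in the lag and in the lengths of these vectors.

Under $L^4$-$m$-approximability, \cite{HK2010} bounded the error of the empirical covariance operator by coupling. \cite{HKi2015} treated cross-covariance operators, and \cite{HKH2015} obtained a bound for lagged covariance operators that grows with the lag. For scalar series, bounds that are uniform in the lag are known under physical dependence conditions, see \cite{WuPourahmadi2009}. In Cartesian products, \cite{Kuehnert2022} worked under a summability condition on fourth moments. The closest work is \cite{Kuehnert2024}, whose main result, Theorem 3.1, covers two $L^4$-$m$-approximable processes and all lags and Cartesian powers. We know of no other proof of that theorem.

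This article proves it in full. The main simplification is to leave the Cartesian spaces at the outset. A squared Hilbert--Schmidt norm is a sum over blocks, so neither couplings nor moment bounds nor stationarity properties of the stacked processes are needed. For a single block, a few lines give a lag-free bound (Theorem \ref{thm:free}). The earlier argument contains an invalid step (Example \ref{ex:gap}), and the lag-free bound implies what that argument yields once the step is corrected. To reach the constant as originally stated for all parameter values (Theorem \ref{thm:main}), we truncate the memory and average over the truncation level. This last part is elementary, but longer than the step it replaces.

Three of our tools are standard. The coupling is that of \cite{HK2010}. Truncation by conditional expectations is the usual $m$-dependent approximation, see, e.g., \cite{XiaoWu2012}. Splitting an $m$-dependent sum into residue classes appears in \cite{Hoeffding1963}.

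Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} contains the two theorems, Section \ref{sec:cons} some consequences, and Section \ref{sec:concl} a summary. The proofs, which rely on no cited result, are in Appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

Let $\mathcal H$ and $\mathcal H_\star$ be real, separable Hilbert spaces. All Hilbert norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$; for operators they are the Hilbert--Schmidt ones. We put $u\otimes v\coloneqq\langle u,\cdot\rangle v$, so that $\|u\otimes v\|=\|u\|\|v\|$. Cartesian powers carry the sum of the componentwise inner products. Hence the squared norm of an operator $\mathcal H^m\to\mathcal H_\star^n$ is the sum of the squared norms of its $mn$ blocks. For random elements, $\nu_p(X)\coloneqq(\E\|X\|^p)^{1/p}$. The Cauchy--Schwarz inequality (CSI) gives $\nu_2(X\otimes Y)\le\nu_4(X)\nu_4(Y)$. Finally, $c_+\coloneqq\max\{c,0\}$.

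\subsection{Comments on $L^4$-$m$-approximability}

Let $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$, $t\in\mathbb Z$, with $f$ measurable, $(\varepsilon_t)$ i.i.d.\ and $\nu_4(X_1)<\infty$. Let $X_t^{(k)}$ arise from $X_t$ by replacing the innovations at times $\le t-k$ with independent copies. Then
\[
x_k\coloneqq\nu_4\big(X_t-X_t^{(k)}\big)
\]
does not depend on $t$, and $\bX=(X_t)$ is \emph{$L^4$-$m$-approximable} if $\sum_{k\ge1}x_k<\infty$. For a second process $\bY=(Y_t)$ with $Y_t=g(\eta_t,\eta_{t-1},\dots)$, the corresponding numbers are denoted by $y_k$.

\section{Main results}\label{sec:main}

\begin{assumption}\label{as:1}
The processes $\bX\subset\mathcal H$ and $\bY\subset\mathcal H_\star$ are centered and $L^4$-$m$-approximable. Innovations at different times are independent, that is, the pairs $(\varepsilon_t,\eta_t)$, $t\in\mathbb Z$, are independent.
\end{assumption}

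\begin{assumption}\label{as:2}
The operator $\E(X_k\otimes Y_\ell)$ depends only on $\ell-k$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{Kuehnert2024} without the shift invariance of mixed fourth moments. The pairs need not be identically distributed. Independence is phrased there in terms of $\varepsilon_k$ and $\eta_\ell$ for $k\ne\ell$, and is used in the joint sense above. A merely pairwise reading would not even give consistency. Indeed, if $R$ and the $\varepsilon_t$ are independent symmetric signs, $X_t=\varepsilon_t$ and $Y_t=\eta_t=R\varepsilon_t$, then $X_tY_t=R$ for all $t$.
\end{remark}

Let $m,n,N\in\mathbb N$ and $h\in\mathbb Z$ satisfy $m,n\le N$ and $n-N\le h\le N-m$. Put $X_k^{[m]}\coloneqq(X_k,\dots,X_{k-m+1})^\top$ and $Y_k^{[n]}\coloneqq(Y_k,\dots,Y_{k-n+1})^\top$. The lag-$h$ cross-covariance operator and its estimator are
\[
\C^h_{m,n}\coloneqq\E\big(X_0^{[m]}\otimes Y_h^{[n]}\big),\qquad
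\hat\C^h_{m,n}\coloneqq\frac1{N'}\sum_{k=\max\{m,n-h\}}^{\min\{N,N-h\}}X_k^{[m]}\otimes Y_{k+h}^{[n]},
\]
where $N'$ is the number of summands. We abbreviate
\[
\mu\coloneqq\nu_4(X_1)\nu_4(Y_1),\qquad \delta_k\coloneqq\nu_4(Y_1)\,x_k+\nu_4(X_1)\,y_k .
\]
The following is Theorem 3.1 of \cite{Kuehnert2024}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:2} hold, and put $\kappa\coloneqq\max\{m,n-h\}+h_+-1$ and $\kappa'\coloneqq\max\{1,\kappa\}$. Then, for all $h,m,n,N$ as above,
\[
\frac{N'}{mn(2\kappa'-1)}\,\E\big\|\hat\C^h_{m,n}-\C^h_{m,n}\big\|^2
\le\mu^2+\frac{2\sqrt2}{2\kappa'-1}\,\mu\sum_{k\ge\kappa'}\delta_k<\infty .
\]
\end{theorem}

On the way we obtain a bound in which $\kappa'$ does not appear.

\begin{theorem}\label{thm:free}
Under Assumptions \ref{as:1}--\ref{as:2}, for all $h,m,n,N$ as above,
\[
\frac{N'}{mn}\,\E\big\|\hat\C^h_{m,n}-\C^h_{m,n}\big\|^2\le\mu^2+2\mu\sum_{k\ge1}\delta_k .
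\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(a)] Theorem \ref{thm:free} implies Theorem \ref{thm:main} whenever $\sum_{1\le k<\kappa'}\delta_k\le(\kappa'-1)\mu$. For given processes, this covers $\kappa'=1$ and all sufficiently large $\kappa'$.
\item[(b)] Equality holds in Theorem \ref{thm:free} if $\bX$ and $\bY$ are independent, centered i.i.d.\ sequences with constant norms that serve as their own innovations. Then all $\delta_k$ vanish, and the summands within each block are uncorrelated.
\item[(c)] The proof in \cite{Kuehnert2024} decouples two summands at distance $k\ge\kappa'$ by a coupling of order $k-\kappa$, but then inserts the error of the coupling of order $k$. For $m=n=1$ it thereby bounds their covariance by $\sqrt2\mu\delta_k$, which can fail, as the next example shows. If the order $k-\kappa$ is kept, the argument gives the whole series $\sum_k\delta_k$ in place of its tail, and the resulting bound follows from Theorem \ref{thm:free}.
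\end{enumerate}
\end{remark}

\begin{example}\label{ex:gap}
Let $\varepsilon_t=\eta_t$ be i.i.d.\ symmetric signs, $X_t=\varepsilon_t(1+\varepsilon_{t-1})$ and $Y_t=\varepsilon_{t-2}(1+\varepsilon_t)$. These processes are centered and jointly strictly stationary, and $\delta_k=0$ for $k\ge3$. Take $m=n=1$ and $h=2$, so that $\kappa'=2$. Since $X_tY_{t+2}=(1+\varepsilon_{t-1})(1+\varepsilon_{t+2})$, summands at distance $3$ have covariance $1$, although $\delta_3=0$.
\end{example}

\section{Consequences of the results}\label{sec:cons}

For $|h|,m,n=\mathrm o(N)$, Theorem \ref{thm:free} gives the mean squared error $\mathrm O(mn/N)$, compared with $\mathrm O(mn\max\{|h|,m,n\}/N)$ from Theorem \ref{thm:main}. For lagged covariance operators, that is, for $\bY=\bX$ and $n=m$, Assumption \ref{as:2} holds automatically and
\[
\E\big\|\hat\C^h_{m,m}-\C^h_{m,m}\big\|^2\le\frac{m^2}{N-|h|-m+1}\Big(\nu_4^4(X_1)+4\nu_4^3(X_1)\sum_{k\ge1}x_k\Big).
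\]
The ordered eigenvalues of two positive compact operators differ by at most the operator norm of their difference, see \cite{Bosq2000}, Lemma 4.2. For $m=\mathrm o(N)$, the eigenvalues of $\hat\C^0_{m,m}$ and $\C^0_{m,m}$ thus satisfy $\E\sup_j|\hat\lambda_j-\lambda_j|^2=\mathrm O(m^2/N)$. The rate in \cite{Kuehnert2024} is $\mathrm O(m^3/N)$.

\section{Concluding remarks}\label{sec:concl}

The Cartesian structure contributes only the number $mn$ of blocks, and for centered processes the lag affects the rate only through $N'$. The main theorem of \cite{Kuehnert2024} holds with its stated constant, although the termwise covariance bound behind it does not. For $\bX=\bY$, Proposition 3.2 of that paper asserts the bound with $2$ in place of $2\sqrt2$. Theorem \ref{thm:free} confirms this separate refinement for $\kappa'=1$ and for all large $\kappa'$; we make no claim about it otherwise.

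\appendix

\section{Proofs}\label{sec:proofs}

\paragraph{Reduction to one block.}
For $0\le i<m$ and $0\le j<n$, the block $(i,j)$ of $\hat\C^h_{m,n}-\C^h_{m,n}$ is the average of
\[
Z_t\coloneqq X_t\otimes Y_{t+d}-\E(X_t\otimes Y_{t+d}),\qquad d\coloneqq h+i-j,
\]
over a set $T$ of $N'$ consecutive integers $t$. Here $|d|\le K\coloneqq\kappa'$. For a sequence $W=(W_t)$, put $V(W)\coloneqq\E\|\sum_{t\in T}W_t\|^2/N'$. The case $\mu=0$ is trivial, so by scaling let $\nu_4(X_1)=\nu_4(Y_1)=1$. Then $\nu_2(Z_t)\le1$. Theorems \ref{thm:free} and \ref{thm:main} follow, by summation over the blocks, from
\begin{align}
V(Z)&\le1+2\sum_{k\ge1}(x_k+y_k),\label{eq:free}\\
V(Z)&\le2K-1+2\sqrt2\sum_{k\ge K}(x_k+y_k),\label{eq:main}
\end{align}
respectively. Both bounds are symmetric in $\bX$ and $\bY$, so after taking adjoints we may assume $0\le d\le K$.

To \emph{resample} a set of times means to replace the pairs $(\varepsilon_u,\eta_u)$ at these times with independent copies. The result is marked by a star. Resampling the times $\le t-k$, where $k\ge1$, gives
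\begin{equation}\label{eq:couple}
\nu_2(Z_t-Z_t^*)\le\nu_2\big((X_t-X_t^*)\otimes Y_{t+d}\big)+\nu_2\big(X_t^*\otimes(Y_{t+d}-Y_{t+d}^*)\big)\le x_k+y_{k+d}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:free}}]
Let $k\ge1$, and resample the times $\le t-k+d$, which determine $Z_{t-k}$. If $k>d$, then $Z_t^*$ is independent of $Z_{t-k}$, and \eqref{eq:couple} gives
\[
\E\langle Z_{t-k},Z_t\rangle=\E\langle Z_{t-k},Z_t-Z_t^*\rangle\le x_{k-d}+y_k .
\]
If $k\le d$, then $Y_{t+d}^*$ is centered and independent of $(Z_{t-k},X_t)$, so
\[
\E\langle Z_{t-k},Z_t\rangle=\E\big\langle Z_{t-k},X_t\otimes(Y_{t+d}-Y_{t+d}^*)\big\rangle\le y_k .
\]
Expanding the square in $V(Z)$ yields \eqref{eq:free}.
\end{proof}

For Theorem \ref{thm:main} we also use the norm $|W|\coloneqq(\sum_{t\in T}\nu_2^2(W_t)/N')^{1/2}$. For $I\subset\mathbb Z$, let $\E_I$ be the conditional expectation given the pairs at the times in $I$. By independence, $\E_I\E_J=\E_{I\cap J}$. The following lemma says that a product cannot be predicted well both from its earliest and from its latest innovations.

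\begin{lemma}\label{lem}
Let $L\ge K$, $A_t\coloneqq\E_{>t}Z_t$ and $B_t^L\coloneqq\E_{\le t+d-L}Z_t$. Then
\[
|A|+|B^L|\le\min\{\sqrt2,\,1+y_L\}.
\]
\end{lemma}

\begin{proof}
Fix $t$, and split time into $P=(-\infty,t+d-L]$, $M=(t+d-L,t]$ and $F=(t,\infty)$. On centered variables, $\E_F$ and $\E_P$ project onto orthogonal subspaces. Thus $|A|^2+|B^L|^2\le1$, which gives the bound $\sqrt2$ and lets us assume $y_L\le1$. Write
\[
X=X_t,\quad \bar X=\E_MX,\quad Y^0=\E_{M\cup F}Y_{t+d},\quad\bar Y=\E_MY^0,\quad U=Y_{t+d}-Y^0,
\]
and $\sigma\coloneqq\nu_2(X)\le1$. We split $Z_t$ into the centered versions of $X\otimes Y^0$ and $X\otimes U$.

The first part contributes $\E_F[\bar X\otimes(Y^0-\bar Y)]$ to $A_t$ and $\E_P[(X-\bar X)\otimes\bar Y]$ to $B_t^L$. Since $\bar X$ and $\bar Y$ depend only on the times in $M$, the conditional CSI bounds the $\nu_2$-norms of these contributions by
\[
\nu_2(\bar X)\,\nu_2(Y^0-\bar Y)\qquad\text{and}\qquad\nu_2(X-\bar X)\,\nu_2(\bar Y).
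\]
Each of the four factors involves only one of the i.i.d.\ sequences $(\varepsilon_u)$, $(\eta_u)$, and so does not depend on $t$. By the CSI in $\mathbb R^2$, the two bounds add up to at most $\nu_2(X)\nu_2(Y^0)\le\sigma$.

By the orthogonality noted above, the second part contributes at most $\max_{t\in T}(2\,\E\|X\|^2\|U\|^2)^{1/2}$ to $|A|+|B^L|$. Resample $P$. Given the pairs in $M\cup F$, the variables $(X,U)$ and $(X^*,U^*)$ are i.i.d., and $U$ is centered. Put
\[
Q=\E_{M\cup F}\|X\|^2,\qquad G=\|X\|^2+\|X^*\|^2-Q,\qquad H=\|U\|^2+\|U^*\|^2 .
\]
Then $\E G^2=2-\E Q^2\le2-\sigma^4\le(2-\sigma)^4$, the last step by convexity of the fourth power. Moreover, $\E(H\langle U,U^*\rangle)=0$ gives $\E H^2\le\E(H-2\langle U,U^*\rangle)^2=\nu_4^4(U-U^*)=y_L^4$. Hence
\[
2\,\E\|X\|^2\|U\|^2=\E(GH)\le(2-\sigma)^2y_L^2 .
\]
Altogether, $|A|+|B^L|\le\sigma+(2-\sigma)y_L\le1+y_L$.
\end{proof}

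\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For $K=1$, \eqref{eq:main} follows from \eqref{eq:free}. Let $K\ge2$. For $L\ge K$ put
\[
Z_t^L\coloneqq\E_{>t-L}Z_t,\qquad R^L\coloneqq Z-Z^L,\qquad r_L\coloneqq|R^L| .
\]
The numbers $r_L\in[0,1]$ are non-increasing, and $|Z^L|^2\le1-r_L^2$. Resampling the times $\le t-L$ gives $\nu_2^2(Z_t-Z_t^*)=2\nu_2^2(R_t^L)$, so by \eqref{eq:couple},
\begin{equation}\label{eq:r}
4r_L\le2\sqrt2\,(x_L+y_{L+d}).
\end{equation}

\emph{Step 1: the truncated part.} Put $\gamma_L\coloneqq(2|A||B^L|-\frac12)_+$ for $L<2d$, and $\gamma_L\coloneqq0$ otherwise. Like $|B^L|$, this sequence is non-increasing. We claim that
\begin{equation}\label{eq:near}
V(Z^L)\le L\big(\tfrac32+\gamma_L-r_L^2\big).
\end{equation}
Split $\sum_{t\in T}Z_t^L$ into its subsums $S_1,\dots,S_q$ over the residue classes modulo $q$, and use $\|\sum_iS_i\|^2\le q\sum_i\|S_i\|^2$. Note that $Z_t^L$ is centered and depends only on the times in $(t-L,t+d]$. If $L\ge2d$, take $q=L+d\le\frac32L$. The terms in a class are then independent, so $V(Z^L)\le\frac32L(1-r_L^2)$. If $L<2d$, take $q=L$. As $d\le L$, only neighbors in a class can be correlated, and
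\[
\E\langle Z_t^L,Z_{t+L}^L\rangle=\E\langle A_t,Z_{t+L}\rangle=\E\langle A_t,B_{t+L}^L\rangle .
\]
The CSI gives $V(Z^L)\le L(1-r_L^2+2|A||B^L|)$. Thus \eqref{eq:near} holds in both cases.

With $z=|A|+|B^L|$ we have $\gamma_L\le\frac12(z+1)(z-1)_+$. Since $\frac73\cdot\frac{1+\sqrt2}2\le2\sqrt2$, Lemma \ref{lem} yields
\begin{equation}\label{eq:gamma}
\gamma_L\le\tfrac12\qquad\text{and}\qquad\tfrac73\gamma_L\le2\sqrt2\,y_L .
\end{equation}

\emph{Step 2: the remainder.} The variable $R_t^L$ is orthogonal to all square-integrable functions of the pairs at times $>t-L$. Hence $\E\langle R_t^L,R_{t+k}^L\rangle=\E\langle R_t^L,R_{t+k}^{L+k}\rangle$ for $k\ge1$, and the CSI gives
\[
V(R^L)\le r_L^2+2r_L\sum_{k>L}r_k .
\]
By convexity, $V(Z)\le V(Z^L)/(1-\theta)+V(R^L)/\theta$ for $0<\theta<1$. Choose $\theta=r_L/2$, and note that $c/(1-r/2)\le c+r+r^2/2$ whenever $0\le r\le1$ and $c\le2-r^2$. With \eqref{eq:near} we obtain
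\begin{equation}\label{eq:L}
V(Z)\le L\big(\tfrac32+\gamma_L+r_L-\tfrac12r_L^2\big)+\Big(2r_L+4\sum_{k>L}r_k\Big),\qquad L\ge K.
\end{equation}
If $r_L=0$, this follows directly from \eqref{eq:near}.

\emph{Step 3: averaging.} Write $2K-1=3s+2a$ with $s\in\mathbb N$ and $a\in\{0,\frac12,1\}$. We average \eqref{eq:L} over $L=K,\dots,K+s-1$ and denote means over this range by bars, so that $\bar L=2s+a$. By Chebyshev's sum inequality, the mean of the product of an increasing and a non-increasing sequence is at most the product of their means.

The factor multiplying $L$ in \eqref{eq:L} is non-increasing, so the first term has mean at most $(2s+a)(\frac32+\bar\gamma+\bar r-\frac12\bar r^2)$. In the mean of the second term, $r_{K+j}$ has weight $4$ for $j\ge s$ and weight $(4j+2)/s$ for $0\le j<s$. The latter weights increase and sum to $2s$, so this mean is at most $4\sum_{k\ge K}r_k-2s\bar r$. Using $a\le s$, $\bar\gamma\le\frac12$ and $\bar r-\frac32\bar r^2\le\frac16$, we get
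\begin{align*}
V(Z)-4\sum_{k\ge K}r_k
&\le3s+\tfrac32a+(2s+a)\bar\gamma+a\big(\bar r-\tfrac32\bar r^2\big)\\
&\le3s+\tfrac32a+\big(\tfrac73s\bar\gamma+\tfrac13a\big)+\tfrac16a
\;=\;2K-1+\tfrac73s\bar\gamma .
\end{align*}
Finally, $\gamma_L=0$ for $L\ge K+d$, because $K+d\ge2d$. By \eqref{eq:r} and \eqref{eq:gamma},
\[
V(Z)\le2K-1+2\sqrt2\sum_{K\le k<K+d}y_k+2\sqrt2\sum_{k\ge K}(x_k+y_{k+d}),
\]
which is \eqref{eq:main}.
\end{proof}

\end{document}
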